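# How Many Stages Does Guaranteed Estimation of the Mean Require? A Sharp Bound for Tame Parametric Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the mean, or of any other real parameter, from i.i.d. real observations. The precision is prescribed, and a confidence level above 1/2 must hold for every distribution in a given family. Suppose that the family has $d$ parameters and is *tame*: its density or mass function is definable in an o-minimal structure, as the usual textbook formulas are. We prove that if some guaranteed scheme has a uniformly bounded expected number of sampling stages, then $d+1$ stages suffice. For fixed-width intervals of every width, this happens exactly when the mean extends continuously to the total variation closure of the family. The bound is attained for every $d$ by the piecewise exponential model, and it fails for families that are merely smooth. We also characterize the exact minimum number of stages. For continuous data, the $(d+1)$-stage schemes can be chosen so that, at regular distributions, the sample size is almost surely asymptotic to the size given by the normal approximation. Its expectation may nevertheless be unavoidably infinite.

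## 1 Introduction

In life testing, surveys and parallel simulation, data arrive in batches, and each new batch causes a delay. When an estimate must meet a prescribed precision with prescribed confidence, it is therefore important to know how many batches can be needed. For a normal mean with unknown variance, one is not enough (Dantzig [8]) and two are (Stein [22]). Two stages also suffice under a known bound on the kurtosis or on a similar ratio of moments [13, 16]. Other problems require purely sequential sampling [4]. Existence and nonexistence results of this kind go back to [3, 14, 20]; see also [23]. A separate line of work, including [7, 12], studies efficiency when the confidence level is required only asymptotically.

Chen [5, 6] treats general precision requirements through the *inclusion principle*: sampling ends once a confidence interval fits inside the interval to be reported. The multistage schemes of [6] have no last stage. This raises the question of when the number of stages can be capped without losing the guarantee, and how low the cap can be.

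We answer this question for tame families of real-valued observations. Our main result, Theorem 3, says that with $d$ parameters there are only three possibilities:

1. At most $d+1$ stages suffice.
2. Guaranteed schemes exist, but even their expected number of stages is unbounded over the family.
3. No guaranteed scheme exists.

A local condition decides which case holds. No identifiability, Fisher information, invariance or exponential structure is assumed. Theorem 4 shows that the mean lifetime under a hazard rate with $d$ constant pieces requires exactly $d+1$ stages. We know of no earlier general bound on the number of stages in terms of the dimension, and of no earlier statistical model shown to require each given number of stages.

The proof rests on the following observation. As the parameter degenerates, the densities converge to functions whose integral may be less than one. A stage that locates the true distribution within total variation $r$ excludes every limit that has lost more than $r$ of its mass. We show that the limits can be arranged in layers by dimension, with the lost mass continuous on each layer. Each stage then removes the troublesome limits in one layer, and a last stage produces the estimate.

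Section 2 sets up the problem. Section 3 records the criterion for fully sequential estimation, and Section 4 contains the results on multistage estimation. Section 5 discusses their limits. Proofs are collected in the appendices.

We write $\Pr_P$ and $\mathbb E_P$ when $X_1,X_2,\dots$ are i.i.d. with law $P$. The mean of $P$ is $\mu(P)$, and $\Phi$ is the standard normal distribution function. The total variation distance is $\rho(P,Q)=\sup_E|P(E)-Q(E)|$. Limits and diameters of sets of laws refer to $\rho$. For a family $\mathcal P$, we denote its closure among all probability laws by $\overline{\mathcal P}$, and put $\mathcal B(Q,r)=\{P\in\mathcal P:\rho(P,Q)\le r\}$.

## 2 Problem Formulation

### 2.1 Precision Requirements and Sampling Schemes

Let $\mathcal P$ be a family of laws on $\mathbb R$, and fix $\delta\in(0,\frac12)$. A *precision requirement* assigns to each $P\in\mathcal P$ a nonempty compact interval $J(P)$ of acceptable estimates. With $\mu=\mu(P)$ and non-strict inequalities, the four criteria of [6] are:

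- **(I)** absolute error, $J(P)=[\mu-\varepsilon,\mu+\varepsilon]$;
- **(II)** relative error, with half-width $\varepsilon|\mu|$ instead of $\varepsilon$;
- **(III)** mixed error, with half-width $\varepsilon\max(\varrho,|\mu|)$ for a constant $\varrho>0$;
- **(IV)** $J(P)=[\mu/(1+\varepsilon),\mu/(1-\varepsilon)]$, for $\mu>0$ and $\varepsilon<1$.

The map $J$ is arbitrary, so any real parameter can replace the mean.

A *sampling scheme* may use an auxiliary random variable $U$, independent of the data. Put $N_0=0$. Having seen $U,X_1,\dots,X_{N_\ell}$, the scheme either stops and reports an estimate $\widehat\mu$, or chooses an integer $N_{\ell+1}>N_\ell$. All decisions are measurable. Let $\mathbf l$ be the number of stages and $\mathbf n=N_{\mathbf l}$ the total sample size, and put $N_j=\mathbf n$ for $j>\mathbf l$. The scheme is *guaranteed* if
$$\Pr\nolimits_P\{\mathbf l<\infty\}=1,\qquad \Pr\nolimits_P\{\widehat\mu\in J(P)\}\ge1-\delta\qquad\text{for all }P\in\mathcal P.$$
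It has *at most $k$ stages* if $\mathbf l\le k$ for all values of $U$ and the data.

Call a set $A\subseteq\mathcal P$ *settled* if some number belongs to $J(P)$ for every $P\in A$. For absolute error, this says that the means of the members of $A$ are included in one interval of length $2\varepsilon$. The inclusion principle thus amounts to stopping when a confidence set is settled. Since the $J(P)$ are compact intervals, $A$ is settled as soon as they intersect pairwise. We say that the requirement is *settled near* a law $Q$ if $\mathcal B(Q,r)$ is settled for some $r>0$.

### 2.2 Tame Families

An *o-minimal structure* on the real field is a collection of subsets of the spaces $\mathbb R^m$, called *definable* sets, with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is [9].

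Let $\nu$ be Lebesgue measure (the *continuous case*) or counting measure on $\mathbb Z$ (the *lattice case*).

**Definition.** A family $\mathcal P$ is *tame with $d$ parameters*, $d\ge1$, if there are a set $\Theta\subseteq\mathbb R^d$ and a function $p:\mathbb R\times\Theta\to[0,\infty)$, definable in some o-minimal structure, such that each $p_\theta=p(\cdot,\theta)$ is a probability density with respect to $\nu$ and each member of $\mathcal P$ has one of these densities.

There is an o-minimal structure that defines $\exp$, $\ln$, $\Phi$, and the gamma function on $(0,\infty)$ [10, 21]. Hence any formula built from these functions, arithmetic operations and finitely many case distinctions by inequalities is allowed. Continuous examples are the normal, lognormal, skew-normal, gamma, beta, Weibull, Pareto and Student families. Lattice examples are the Poisson and negative binomial families. In either case, mixtures with a bounded number of components are tame, and so are arbitrary subfamilies.

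Some results need only the following weaker condition.

**Condition (U).** There are estimators $\widehat P_n=\widehat P_n(X_1,\dots,X_n)$, taking countably many values in $\mathcal P$, such that for all $r,\alpha\in(0,1]$ some $n=n(r,\alpha)$ satisfies
$$\Pr\nolimits_P\{\rho(\widehat P_n,P)>r\}\le\alpha\qquad\text{for all }P\in\mathcal P.$$

Tame families satisfy (U), by Lemma 1 in Appendix A. An *$(r,\alpha)$ confidence ball* will mean the set $\mathcal B(\widehat P_n,r)$ computed from a fresh batch of $n(r,\alpha)$ observations.

## 3 Fully Sequential Estimation

When the number of stages is unrestricted, the answer is essentially classical; compare [14, 20]. We state it in the form needed later.

**Theorem 1.**

(i) *For any family, if a guaranteed scheme stops almost surely under a law $Q$, not necessarily in $\mathcal P$, then the requirement is settled near $Q$.*

(ii) *Under (U), a guaranteed scheme exists if and only if the requirement is settled near every $P\in\mathcal P$.*

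The proof is in Appendix C.

## 4 Multistage Estimation

We first express the minimum number of stages as a metric quantity. We then bound this quantity for tame families, show that the bound is attained, and examine the sample size.

### 4.1 Sampling Schemes from Nested Confidence Sets

Let $\mathcal C_0$ be the class of settled subsets of $\mathcal P$. For $k\ge1$, let $A\in\mathcal C_k$ if there is an $r>0$ such that every subset of $A$ of diameter at most $r$ belongs to $\mathcal C_{k-1}$. Each class is closed under taking subsets, so $\mathcal C_{k-1}\subseteq\mathcal C_k$. Define
$$\operatorname{depth}(A)=\min\{k:A\in\mathcal C_k\},\qquad \min\emptyset=\infty.$$
This recursion is a metric form of the iterated derivative of a uniformity introduced by Ginsburg and Isbell [11].

Starting from a set $A_0$ of depth at most $k$, consider the following rule for $\ell=1,2,\dots$.

> If $A_{\ell-1}$ is settled, stop and report a number acceptable for all its members. Otherwise choose $r\in(0,1]$ such that all subsets of $A_{\ell-1}$ of diameter at most $r$ have depth at most $k-\ell$. Compute an $(r/2,\delta/k)$ confidence ball, and let $A_\ell$ be its intersection with $A_{\ell-1}$.

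**Theorem 2.** *Let $k\ge1$.*

(i) *For any family with $\operatorname{depth}(\mathcal P)>k$, every guaranteed scheme satisfies*
$$\sup_{P\in\mathcal P}\Pr\nolimits_P\{\mathbf l>k\}\ge1-2\delta.\tag{1}$$

(ii) *If (U) holds and $\operatorname{depth}(\mathcal P)\le k$, the above rule with $A_0=\mathcal P$ is guaranteed and has at most $k$ stages.*

The proof is in Appendix D. Under (U), the minimum number of stages therefore equals the depth. It does not depend on $\delta\in(0,\frac12)$, and the inclusion principle always attains it.

### 4.2 Number of Stages for Tame Families

The following is our main result.

**Theorem 3.** *Let $\mathcal P$ be tame with $d$ parameters. For any precision requirement and any $\delta\in(0,\frac12)$, the following are equivalent.*

(a) *Some guaranteed scheme has at most $d+1$ stages.*

(b) *Some guaranteed scheme satisfies $\sup_{P\in\mathcal P}\mathbb E_P[\mathbf l]<\infty$.*

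(c) *Some guaranteed scheme stops for all values of $U$ and the data.*

(d) *The requirement is settled near every $Q\in\overline{\mathcal P}$.*

The proof is in Appendix E. For absolute error, a set is settled exactly when the oscillation of $\mu$ on it is at most $2\varepsilon$. Theorems 1–3 therefore give a complete classification.

**Corollary.** *Let $\mathcal P$ be tame with $d$ parameters and finite means, and consider absolute error $\varepsilon$.*

1. *If $\mu$ extends to a continuous real function on $\overline{\mathcal P}$, then $d+1$ stages suffice for every $\varepsilon$.*
2. *If $\mu$ is continuous on $\mathcal P$ but has no such extension, guaranteed schemes exist for every $\varepsilon$. For small $\varepsilon$, each of them satisfies (1) for every $k$.*
3. *If $\mu$ is not continuous on $\mathcal P$, no guaranteed scheme exists for small $\varepsilon$.*

For example, the Pareto densities $\theta x^{-\theta-1}$ on $[1,\infty)$, with $\theta>1$, fall under case 2, because the law with $\theta=1$ lies in the closure. The mixtures $(1-t)N(0,1)+tN(m,1)$, with $t\in[0,1]$ and $m\in\mathbb R$, fall under case 3.

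Several schemes in [6] concern a distribution determined by its mean. If such a family is tame with one parameter, then either two stages suffice or no bounded number does.

### 4.3 Families That Require $d+1$ Stages

For $\lambda\in(0,\infty)^d$, let $P_\lambda$ be the lifetime distribution with hazard rate $\lambda_j$ on $[j-1,j)$ for $j<d$, and $\lambda_d$ on $[d-1,\infty)$. This piecewise exponential model is tame with $d$ parameters.

**Theorem 4.** *Consider estimation of the mean with any absolute error $\varepsilon>0$.*

(i) *In the piecewise exponential model, the minimum number of stages of a guaranteed scheme is exactly $d+1$.*

(ii) *In this model with $d\ge2$, every guaranteed scheme with at most $d+1$ stages has $\mathbb E_P[\mathbf n]=\infty$ for every $P$.*

(iii) *For every $k\ge3$ there is a family parametrized by its mean alone, with densities depending smoothly on the mean, for which the minimum number of stages is exactly $k$.*

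The proof is in Appendix F. The reason for (i) is easy to describe. Until $\lambda_1$ has been bounded, one cannot know how many observations will produce a survivor past time 1. Such survivors are needed to bound $\lambda_2$, and so on. The $d$-th stage bounds the scale of the tail, and only then can the final sample size be chosen.

### 4.4 Asymptotic Characteristics of the Sampling Schemes

For $\varepsilon\in(0,1)$, let $J_\varepsilon(P)=[\mu(P)-a_\varepsilon(P),\,\mu(P)+b_\varepsilon(P)]$, and fix estimators $T_n=T_n(X_1,\dots,X_n)$. Call $P\in\mathcal P$ *regular* if there are $\kappa,v>0$ with the following property. Whenever $P_i\to P$ in $\mathcal P$, $\varepsilon_i\to0$ and $n_i\to\infty$,
$$\frac{a_{\varepsilon_i}(P_i)}{\varepsilon_i}\to\kappa,\qquad \frac{b_{\varepsilon_i}(P_i)}{\varepsilon_i}\to\kappa,\qquad \sqrt{n_i}\,\bigl(T_{n_i}-\mu(P_i)\bigr)\Rightarrow N(0,v)\ \text{ under }P_i .$$
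The first two limits express the asymptotic symmetry used in [6]. For the sample mean, the third holds if $P$ has positive variance and third absolute moments are bounded near $P$ in $\mathcal P$. As in [6], the benchmark is the fixed sample size
$$\mathcal N=\frac{v\,\mathcal Z^2}{\kappa^2\varepsilon^2},\qquad \mathcal Z=\Phi^{-1}\!\left(1-\frac\delta2\right).$$

**Theorem 5.** *Let $\mathcal P$ be tame with $d$ parameters.*

(i) *Suppose that each $J_\varepsilon$ is settled near every point of $\overline{\mathcal P}$. Then there are guaranteed schemes, with at most $d+1$ stages in the continuous case and $d+2$ in the lattice case, such that for every regular $P$,*
$$\Pr\nolimits_P\Bigl\{\lim_{\varepsilon\downarrow0}\frac{\mathbf n}{\mathcal N}=1\Bigr\}=1,\qquad \lim_{\varepsilon\downarrow0}\Pr\nolimits_P\{\widehat\mu\in J_\varepsilon(P)\}=1-\delta.\tag{2}$$

(ii) *Suppose only that each $J_\varepsilon$ is settled near every point of $\mathcal P$. Then there are guaranteed schemes, without a cap on the number of stages, that have $\mathbb E_P[\mathbf n]<\infty$ for all $P$ and satisfy both (2) and $\mathbb E_P[\mathbf n]/\mathcal N\to1$ for every regular $P$.*

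The proof is in Appendix G. It uses the familiar device of guarding against the worst case in a preliminary confidence set [2]. For fixed samples of bounded variables, finite-sample validity and asymptotic efficiency were combined in [1, 19]. By Theorem 4(ii), convergence of the expectation cannot be added to part (i).

## 5 Concluding Remarks

For a tame family with $d$ parameters, the number of stages needed for guaranteed estimation is either at most $d+1$ or cannot be bounded at all. The behavior of the precision requirement on the closure of the family decides between the two.

The results have three limits. First, the radii in Theorem 3 come from compactness, so the theorem gives no numerical bound on the sample size for a fixed $\varepsilon$. Second, Appendix B uses that the observations are scalar, and we have not proved the dimension bound for vector observations. Third, Theorem 4(ii) shows that a finite expected sample size can require more than $d+1$ stages. We have not determined how many.

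## Appendix A. Preliminary Results on Tame Families

We use three standard facts from [9, Chapters 3 and 4]. Points count as intervals, and $\dim\emptyset=-\infty$.

**(O1)** In a definable family of subsets of $\mathbb R$, the number of component intervals is bounded. Functions on $\mathbb R$ in a definable family are piecewise monotone, with a bounded number of pieces.

**(O2)** Finitely many definable sets can be simultaneously partitioned into finitely many *cells*, on each of which a given definable function is continuous. Each cell is definably homeomorphic to some $\mathbb R^e$. In such a partition of $S\times\mathbb R$, the cells over a cell $C\subseteq S$ are the graphs of continuous definable functions $\xi_1<\dots<\xi_m$ on $C$, together with the bands they cut out.

**(O3)** A nonempty definable set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$. In particular, $\dim\overline S=\dim S$, and a definable set with empty interior is nowhere dense. Sets of dimension zero are finite.

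We also use the theorem of Lion and Speissegger [17], restated in [25, Theorem 5].

**(O4)** Let $(\Gamma_\theta)_{\theta\in\Theta}$ be a definable family of nonempty compact subsets of a bounded set, with $\Theta$ bounded. Then there are a compact definable set $K$ with $\dim K=\dim\Theta$ and a definable family $(G_b)_{b\in K}$ of nonempty compact sets, such that every $\Gamma_\theta$ equals some $G_b$ and $b\mapsto G_b$ is continuous in the Hausdorff metric.

**Lemma 1.** *A tame family satisfies (U) with $n(r,\alpha)=\lceil32L^2r^{-2}\ln(2/\alpha)\rceil$ for a constant $L\ge1$. Moreover, $\widehat P_n\to P$ almost surely under every $P\in\mathcal P$.*

**Proof.** We use a minimum distance estimator, as in [24]. By (O1), each set $\{x:p_\theta(x)>p_{\theta'}(x)\}$ is a union of at most $L$ intervals. In terms of distribution functions, this gives $\rho(P,Q)\le2L\|F_P-F_Q\|_\infty$ on $\mathcal P$.

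Since $L^1(\nu)$ is separable, $\mathcal P$ contains a dense sequence. Let $\widehat P_n$ be its first member whose uniform distance from the empirical distribution function $F_n$ is within $1/n$ of the infimum. Then
$$\rho(\widehat P_n,P)\le2L\bigl(2\|F_n-F_P\|_\infty+1/n\bigr).$$
The claims follow from the inequality $\Pr_P\{\|F_n-F_P\|_\infty>t\}\le2e^{-2nt^2}$ of [18], with $t=r/(8L)$, and from the Glivenko–Cantelli theorem. $\square$

## Appendix B. Analysis of Limit Densities

An integral of a definable function need not be definable, so (O2) does not apply to it directly. The next lemma supplies domination instead. It uses the ordering of definable functions at infinity, which also underlies Kaiser's study of the convergence of integrals [15].

Put $\phi(t)=t/(1+|t|)$, extended to a homeomorphism of $[-\infty,\infty]$ onto $[-1,1]$. A function $g$ with values in $[0,\infty]$ is called definable if $\phi\circ g$ is.

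**Lemma 2.** *Let $S\neq\emptyset$ and $g:[1,\infty)\times S\to[0,\infty]$ be definable. Let $W$ be the set of $b\in S$ for which there are $c\in S$, $T\ge1$ and $s>0$ such that*
$$g(t,b')\le g(t,c)\qquad\text{for all }t\ge T\text{ and all }b'\in S\text{ with }|b'-b|<s .$$
*Then $W$ is definable and $\dim(S\setminus W)<\dim S$.*

**Proof.** The description of $W$ uses only quantifiers over real variables, so $W$ is definable.

Suppose that $\dim(S\setminus W)=\dim S=e$. Partition $S$ into cells compatibly with $W$. Take an $e$-dimensional cell in $S\setminus W$, and remove from it the closures of the other cells. By (O3), the remainder is nonempty. It therefore contains a set $V$ that is open in $S$ and definably homeomorphic to $\mathbb R^e$.

For $T\in\mathbb N$, put
$$E_T=\{(b,c)\in V^2:g(t,b)\le g(t,c)\text{ for all }t\ge T\}.$$
For each pair $(b,c)$, either the definable set $\{t:g(t,b)\le g(t,c)\}$ or its complement contains all large $t$. Hence the sets $E_T$ and their reflections under $(b,c)\mapsto(c,b)$ cover $V^2$.

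By Baire's theorem, (O3) and symmetry, some $E_T$ has an interior point. It then contains $V_1\times\{c\}$ for some $c$ and some nonempty open $V_1\subseteq V$. This gives $V_1\subseteq W$, a contradiction. $\square$

Let $\mathcal W$ be the set of measurable $w\ge0$ with $\int w\,d\nu\le1$, modulo null sets. We identify laws with their densities. Fix a probability density $\pi$ with $0<\pi\le\frac12$, and give $\mathcal W$ the metric
$$\Delta(w,w')=\int\min(1,|w-w'|)\,\pi\,d\nu .$$
Almost everywhere convergence implies $\Delta$-convergence, and every $\Delta$-convergent sequence has an almost everywhere convergent subsequence. For probability densities, $\Delta\le\rho$.

**Lemma 3.** *Let $\mathcal P$ be tame with $d$ parameters. There are a compact metric space $Z$, a continuous map $z\mapsto w_z$ into $(\mathcal W,\Delta)$, a dense set $Z^\circ\subseteq Z$, and closed sets*
$$\emptyset=Z_{-1}\subseteq Z_0\subseteq\dots\subseteq Z_d=Z$$
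*with the following properties.*

(i) $\{w_z:z\in Z^\circ\}=\mathcal P$.

(ii) *The lost mass $D(z)=1-\int w_z\,d\nu$ has a continuous restriction to each $Z_j\setminus Z_{j-1}$.*

(iii) *In the continuous case, $Z_0$ is finite.*

**Proof.** *Step 1: limits of graphs.* By applying $\phi$ to each coordinate, we may assume that $\Theta$ is bounded. Let $\Gamma_\theta$ be the closure of
$$\{(\phi(x),\phi(p_\theta(x))):x\in\mathbb R\}.$$
Take $K$ and $(G_b)$ from (O4). Replace $K$ by the closure of the definable set of those $b$ for which $G_b$ equals some $\Gamma_\theta$. Then $\dim K\le d$, and every $G_b$ is a Hausdorff limit of sets $\Gamma_\theta$. In particular, every section $\{y:(\phi(x),y)\in G_b\}$ is a nonempty compact subset of $[0,1]$.

Let $\phi(q(x,b))$ be the maximum of this section. This defines a definable function $q$ with values in $[0,\infty]$. Call $x$ *ordinary for $b$* if the section is a single point.

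For each $b$, all but finitely many $x$ are ordinary. Indeed, by (O1) the functions $\phi\circ p_\theta$ have variation bounded by a common constant $M$. Suppose that $m$ sections of $G_b=\lim\Gamma_{\theta_i}$ have diameter greater than $\eta$. For large $i$, the function $\phi\circ p_{\theta_i}$ then oscillates by more than $\eta$ on each of $m$ disjoint intervals, so $m\eta\le M$. The set of points that are not ordinary is thus countable. Being definable, it is finite.

If $\Gamma_{\theta_i}\to G_b$, then $p_{\theta_i}(x)\to q(x,b)$ at every ordinary $x$. Fatou's lemma gives
$$\int_{\{x\text{ ordinary for }b\}}q(x,b)\,\nu(dx)\le1\qquad\text{for all }b\in K.\tag{3}$$

*Step 2: the space $Z$.* Put
$$Z^\circ=\{(b,p_\theta):p_\theta\in\mathcal P,\ G_b=\Gamma_\theta\}.$$
Let $Z$ be its closure in $K\times\mathcal W$, and write $w_z=w$ for $z=(b,w)$. Property (i) is immediate.

Every sequence $(b_i,p_{\theta_i})$ in $Z^\circ$ has a subsequence along which $b_i$ converges and $p_{\theta_i}$ converges almost everywhere to a member of $\mathcal W$. In the continuous case this follows from Step 1. In the lattice case it follows from a diagonal argument and Fatou's lemma. Hence $Z$ is compact.

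Passing to limits also shows that every $(b,w)\in Z$ satisfies $(\phi(x),\phi(w(x)))\in G_b$ for almost every $x$. Thus
$$w\le q(\cdot,b)\quad\nu\text{-a.e.},\qquad\text{with equality a.e. in the continuous case.}\tag{4}$$

*Step 3: continuity outside a set of smaller dimension.* For $S\subseteq K$, write $Z(S)=\{(b,w)\in Z:b\in S\}$. We claim that every nonempty definable $S\subseteq K$ has a definable subset $S'$ with $\dim S'<\dim S$ such that the restriction of $D$ to $Z(S\setminus S')$ is continuous.

In the lattice case, apply Lemma 2 to $g(t,b)=q(t,b)+q(-t,b)$, and put $S'=S\setminus W$. Let $(b_i,w_i)\to(b,w)$ in $Z(W)$, and take the $c$ and $T$ associated with $b$. By (4), for all large $i$,
$$w_i(n)+w_i(-n)\le g(n,c)\qquad\text{for all integers }n\ge T.$$
After increasing $T$, the right side is summable by (3). Since $w_i(n)\to w(n)$ for every $n$, the total masses converge.

In the continuous case, replace the infinite values of $q$ by zero. By (3), this changes each $q(\cdot,b)$ only on a null set. By (4), the mass at $(b,w)$ is $\int q(x,b)\,dx$.

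Apply (O2) to $q$ over $S$. Over each cell $C\subseteq S$, the line is cut at finitely many points $\xi_j(b)$, of which we may assume there is at least one. Split each resulting open interval at a point $a(b)$: its midpoint if it is bounded, and otherwise the point at distance 1 from its finite end. Parametrize each half by $t\in[1,\infty)$, using
$$x=\xi_j(b)+\frac{a(b)-\xi_j(b)}{t}\qquad\text{or}\qquad x=a(b)\pm(t-1),$$
according as its other end is $\xi_j(b)$ or $\pm\infty$. Adding the transformed integrands gives
$$\int q(x,b)\,dx=\int_1^\infty g(t,b)\,dt\le1,$$
where $g\ge0$ is definable and is continuous on each $[1,\infty)\times C$.

Apply Lemma 2 to this $g$. Let $S'$ be the union of $S\setminus W$ and all the sets $S\cap(\overline C\setminus C)$. Then $\dim S'<\dim S$. If $b_i\to b$ in $S\setminus S'$, then $b_i$ eventually lies in the cell of $b$. Hence $g(\cdot,b_i)\to g(\cdot,b)$ uniformly on bounded intervals. On $[T,\infty)$, these functions are eventually dominated by the integrable function $g(\cdot,c)$. The integrals therefore converge, which proves the claim.

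*Step 4: the layers.* Put $K_d=K$. Given a closed definable set $K_j$ of dimension at most $j$, let $K_{j-1}$ be the closure of the set $K_j'$ from Step 3, or the empty set if $K_j$ is empty. Then $\dim K_{j-1}\le j-1$, so $K_0$ is finite and $K_{-1}$ is empty. The sets $Z_j=Z(K_j)$ satisfy (ii). In the continuous case, (4) shows that $b$ determines $w$, which gives (iii). $\square$

## Appendix C. Proof of Theorem 1

Let $\mathcal F_n=\sigma(U,X_1,\dots,X_n)$. We repeatedly use
$$|\Pr\nolimits_P(E)-\Pr\nolimits_Q(E)|\le n\,\rho(P,Q)\qquad\text{for }E\in\mathcal F_n.\tag{5}$$

For (i), choose $\eta>0$ with $2\delta+3\eta<1$, and then $n\ge1$ with $\Pr_Q\{\mathbf n\le n\}\ge1-\eta$. Suppose that $P,P'\in\mathcal B(Q,\eta/n)$ have disjoint acceptable intervals. By (5),
$$1-\eta\le\Pr\nolimits_Q\{\mathbf n\le n,\ \widehat\mu\notin J(P)\}+\Pr\nolimits_Q\{\mathbf n\le n,\ \widehat\mu\notin J(P')\}\le2\delta+2\eta .$$
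This is a contradiction, so $\mathcal B(Q,\eta/n)$ is settled.

Necessity in (ii) follows from (i). For sufficiency, compute a $(1/\ell,\delta2^{-\ell})$ confidence ball at stage $\ell$. Stop when it is settled, and report a number acceptable for all its members. An error requires some ball to miss $P$, which has probability at most $\delta$. For large $\ell$, every such ball that contains $P$ is settled, since it lies in $\mathcal B(P,2/\ell)$. Hence $\Pr_P\{\mathbf l>\ell\}\le\delta2^{-\ell}$ for large $\ell$. $\square$

## Appendix D. Proof of Theorem 2

### D.1 Proof of Part (i)

**Lemma 4.** *Suppose that a guaranteed scheme satisfies $\Pr_P\{\mathbf l\le k\}>2\delta+2k\eta$ for all $P\in\mathcal P$, where $\eta>0$. Let $1\le j\le k$ and $A\subseteq\mathcal P$. If some $n\ge1$ satisfies*
$$\Pr\nolimits_P\{N_j>n\}\le(2j-1)\eta\qquad\text{for all }P\in A,$$
*then $\operatorname{depth}(A)\le k-j+1$.*

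**Proof.** We use downward induction on $j$. Let $A'\subseteq A$ be nonempty with diameter at most $\eta/n$. It suffices to show that $\operatorname{depth}(A')\le k-j$.

First let $j=k$, and put $E=\{\mathbf l\le k,\ N_k\le n\}$. Then $\Pr_P(E)>2\delta+\eta$ for $P\in A'$. If $P,Q\in A'$ had disjoint acceptable intervals, (5) would give
$$\Pr\nolimits_P(E)\le\Pr\nolimits_P\bigl(E\cap\{\widehat\mu\notin J(P)\}\bigr)+\Pr\nolimits_P\bigl(E\cap\{\widehat\mu\notin J(Q)\}\bigr)\le2\delta+\eta .$$
Hence $A'$ is settled.

Now let $j<k$. Fix $Q\in A'$, and choose $n'$ with $\Pr_Q\{N_{j+1}>n'\}\le\eta$. The event $\{N_j\le n,\ N_{j+1}>n'\}$ belongs to $\mathcal F_n$, so it has probability at most $2\eta$ under every $P\in A'$. Consequently $\Pr_P\{N_{j+1}>n'\}\le(2j+1)\eta$ on $A'$, and the induction hypothesis applies. $\square$

If (1) fails, the assumption of Lemma 4 holds for some $\eta>0$. Since $N_1$ depends on $U$ alone, we can apply the lemma with $j=1$ and $A=\mathcal P$. This gives $\operatorname{depth}(\mathcal P)\le k$. $\square$

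### D.2 Proof of Part (ii)

At stage $\ell$, the set $A_\ell$ has diameter at most the chosen $r$. Hence $\operatorname{depth}(A_\ell)\le k-\ell$ whatever the data, and the rule stops after at most $k$ stages. The estimators have only countably many possible histories, so fixing one choice for each history makes the rule measurable.

Let $P\in A_0$. Given the past, each ball misses $P$ with probability at most $\delta/k$. If no ball misses $P$, the final set contains $P$ and the reported number belongs to $J(P)$. $\square$

## Appendix E. Proof of Theorem 3

Clearly (a) implies (b). If (b) holds, Markov's inequality shows that (1) fails for large $k$. The depth is then finite by Theorem 2(i), and Theorem 2(ii) gives (c). By Theorem 1(i), (c) implies (d). In view of Theorem 2(ii), the next lemma shows that (d) implies (a).

**Lemma 5.** *If $\mathcal P$ is tame with $d$ parameters and (d) holds, then $\operatorname{depth}(\mathcal P)\le d+1$. In the continuous case there is moreover an $r_*>0$, independent of the precision requirement, such that under (d) every subset of diameter at most $r_*$ has depth at most $d$.*

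**Proof.** We use the notation of Lemma 3. The set $Z\setminus Z_{d-1}$ is open, so $Z^\circ$ is dense in it. On this set $D$ is continuous, and $D=0$ on $Z^\circ$. Therefore
$$D=0\quad\text{on }Z\setminus Z_{d-1}.\tag{6}$$

For a probability density $f$, put
$$h_f(w)=\int(f-w)_+\,d\nu .$$
By dominated convergence, $h_f$ is continuous on $(\mathcal W,\Delta)$. It equals $\rho(f,w)$ when $w$ is a probability density, and $h_f(w_z)\ge D(z)$ for every $z$.

For $A\subseteq\mathcal P$, let $A^*$ be the closure in $Z$ of $\{z\in Z^\circ:w_z\in A\}$. If $A$ has diameter at most $r$ and $f\in A$, then $h_f(w_z)\le r$ on $A^*$ by continuity. Thus
$$\operatorname{diam}A\le r\quad\Longrightarrow\quad D\le r\ \text{ on }A^*.\tag{7}$$

Let $B$ be the set of $z\in Z$ such that no open $\Delta$-ball centered at $w_z$ has a settled intersection with $\mathcal P$. Its complement is open, so $B$ is compact. We claim that
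$$D>0\quad\text{on }B.\tag{8}$$
Suppose that $D(z)=0$. Then $f=w_z$ is a probability density. Continuity of $h_f$ and density of $Z^\circ$ show that $f\in\overline{\mathcal P}$. By (d), some $\mathcal B(f,s)$ is settled. By continuity of $h_f$ again, this set contains all members of $\mathcal P$ in a small $\Delta$-ball around $f$. Hence $z\notin B$, which proves (8).

We now show, for $j=d,d-1,\dots,0$, that
$$A^*\cap B\cap Z_{j-1}=\emptyset\quad\Longrightarrow\quad\operatorname{depth}(A)\le d+1-j.\tag{9}$$

Let $j=d$. By (6) and (8), $B\subseteq Z_{d-1}$, so $A^*$ misses $B$ altogether. The compact set $\{w_z:z\in A^*\}$ contains $A$. It is covered by open $\Delta$-balls whose intersections with $\mathcal P$ are settled. By the Lebesgue number lemma and $\Delta\le\rho$, every subset of $A$ of sufficiently small diameter lies in one of these balls. Thus $\operatorname{depth}(A)\le1$.

Let $j<d$, assume (9) for $j+1$, and let $A^*\cap B\cap Z_{j-1}=\emptyset$. The compact set $F=A^*\cap B\cap Z_j$ lies in $Z_j\setminus Z_{j-1}$. By Lemma 3(ii) and (8), $D$ is continuous and positive on $F$. Choose $r>0$ with $D>r$ on $F$.

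If $A_1\subseteq A$ has diameter at most $r$, then $A_1^*\subseteq A^*$, and (7) shows that $A_1^*$ misses $F$. Hence $A_1^*\cap B\cap Z_j=\emptyset$, and so $\operatorname{depth}(A_1)\le d-j$. This proves (9).

Taking $j=0$ and $A=\mathcal P$ gives the first assertion. In the continuous case $Z_0$ is finite. The step $j=0$ then works with any $r_*\in(0,1]$ smaller than all positive values of $D$ on $Z_0$, and this choice does not involve $J$. $\square$

## Appendix F. Proof of Theorem 4

Let $S_\lambda$ be the survival function of $P_\lambda$. Then
$$\mu(P_\lambda)=\int_0^{d-1}S_\lambda(x)\,dx+\frac{e^{-(\lambda_1+\dots+\lambda_{d-1})}}{\lambda_d}.\tag{10}$$

### F.1 Proof of Part (i)

Suppose that $P_{\lambda^{(i)}}\to Q$, and let $\lambda\in[0,\infty]^d$ be a limit point of the parameters.

If $j$ were the first index with $\lambda_j=\infty$, then $Q$ would have an atom at $j-1$. This is impossible for a total variation limit of absolutely continuous laws. If $\lambda_d$ were zero, then $Q((x,\infty))$ would equal a positive constant for all large $x$, which is also impossible.

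Hence $\lambda\in[0,\infty)^{d-1}\times(0,\infty)$, and $Q$ has the hazard rates $\lambda$. These rates are determined by $Q$, so $\lambda^{(i)}\to\lambda$. By (10), the means converge to $\mu(Q)<\infty$. Condition (d) of Theorem 3 holds, and $d+1$ stages suffice.

For the lower bound, let $A(a_1,\dots,a_j)$ be the subfamily whose first $j$ rates are $a_1,\dots,a_j$. We show by downward induction that
$$\operatorname{depth}A(a_1,\dots,a_j)\ge d-j+1,\qquad 0\le j\le d-1.\tag{11}$$

For $j=d-1$, take the two members with last rates $t$ and $(1+s)t$. The second density is at most $1+s$ times the first, so their distance is at most $s$. By (10), the difference of their means tends to infinity as $t\downarrow0$. There are thus unsettled pairs of arbitrarily small diameter, and the depth is at least 2.

For $j<d-1$, the members of $A(a_1,\dots,a_j,t)$ agree on $[0,j+1)$ and give mass at most $e^{-t}$ to its complement. So $A(a_1,\dots,a_j)$ has subsets of arbitrarily small diameter and depth at least $d-j$. This proves (11). The case $j=0$ and Theorem 2(i) complete the proof. $\square$

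### F.2 Proof of Part (ii)

Put $k=d+1$. Choose $\eta>0$ with $2\delta+2k\eta<1$, and $m$ with $\Pr\{N_1>m\}\le\eta$. For large $t$, fix $Q_t\in A(t)$ and put $n=\lfloor\eta e^t\rfloor$. We claim that
$$\Pr\nolimits_{Q_t}\{N_2>n\}>2\eta .$$
Otherwise, some $n'$ would satisfy $\Pr_{Q_t}\{N_2\le n,\ N_3\le n'\}\ge1-3\eta$. This event belongs to $\mathcal F_n$, and $A(t)$ has diameter at most $e^{-t}$. By (5), $\Pr_P\{N_3>n'\}\le4\eta$ throughout $A(t)$. Lemma 4 with $j=3$ would give $\operatorname{depth}A(t)\le d-1$, contrary to (11).

It follows that the event
$$E_t=\{N_1\le m,\ N_2>n,\ X_1,\dots,X_m\in[0,1)\}\in\mathcal F_m$$
has probability at least $\eta-me^{-t}\ge\eta/2$ under $Q_t$, for large $t$.

On $[0,1)$, the density of $Q_t$ is at most $t$. The density of any fixed $P=P_\lambda$ is at least $a=\lambda_1e^{-\lambda_1}$ there. Therefore
$$\mathbb E_P[\mathbf n]\ge\eta e^t\Pr\nolimits_P(E_t)\ge\frac{\eta^2}{2}\,e^t\left(\frac at\right)^m .$$
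The right side tends to infinity with $t$. $\square$

### F.3 Proof of Part (iii)

Let $d=k-1$. Choose a smooth curve $\gamma:(d,\infty)\to(0,\infty)^{d-1}$ such that each vector of positive integers is its constant value on infinitely many of the intervals $[4^i,2\cdot4^i]$. For $\mu>d$, put $(\lambda_1,\dots,\lambda_{d-1})=\gamma(\mu)$, and solve (10) for the $\lambda_d>0$ that gives mean $\mu$. The resulting densities depend smoothly on $\mu$. As a subfamily of the piecewise exponential model, this family has depth at most $k$.

The proof of (11) applies to this subfamily when the fixed rates are restricted to integers. Only its first step needs checking. For given integers $a_1,\dots,a_{d-1}$ and $s\in(0,1)$, take the members with means $4^i$ and $(1+s)4^i$, on intervals where $\gamma=(a_1,\dots,a_{d-1})$. The ratio of their last rates tends to $1+s$. Their distance is therefore eventually at most $2s$, while their means differ by $s4^i\to\infty$. The depth is thus exactly $k$. Condition (U) holds by Lemma 1, so Theorem 2 applies. $\square$

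## Appendix G. Proof of Theorem 5

Put $\alpha=\delta\varepsilon^2/2$. For nonempty $A\subseteq\mathcal P$, let $m_\varepsilon(A)$ be the least integer $n\ge1/\varepsilon$ such that
$$\Pr\nolimits_Q\{T_n\in J_\varepsilon(Q)\}\ge1-\delta+\alpha\qquad\text{for all }Q\in A,$$
or $\infty$ if there is none.

Let $P$ be regular. Along any sequence with $\varepsilon\to0$, $Q\to P$, $n\ge1/\varepsilon$ and $n/\mathcal N\to t\in[0,\infty)$, regularity gives
$$\Pr\nolimits_Q\{T_n\in J_\varepsilon(Q)\}\to2\Phi(\mathcal Z\sqrt t)-1.\tag{12}$$
This limit exceeds $1-\delta$ for $t>1$ and is smaller for $t<1$. Consequently, for nonempty sets $A_\varepsilon$,
$$\sup_{Q\in A_\varepsilon}\rho(Q,P)\to0\quad\Longrightarrow\quad \frac{m_\varepsilon(A_\varepsilon)}{\mathcal N}\to1.\tag{13}$$

### G.1 Proof of Part (i)

In the continuous case, put $k=d+1$ and take $r_*$ from Lemma 5. In the lattice case, put $k=d+2$ and $r_*=1$. In both cases, every set of diameter at most $r_*$ has depth at most $k-1$, for every $\varepsilon$.

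First compute an $(r/2,\alpha)$ confidence ball $A$, where $r=\min(r_*,\varepsilon^{1/4})$. If $m_\varepsilon(A)<\infty$, draw that many new observations and report the estimator $T$ computed from them. Otherwise run the rule of Section 4.1 from $A_0=A$, with $k-1$ in place of $k$ and $\delta-\alpha$ in place of $\delta$. The scheme has at most $k$ stages, and its error probability is at most $\alpha+(\delta-\alpha)=\delta$.

By Lemma 1, the first batch size tends to infinity and is $o(\varepsilon^{-2})$. The same lemma shows that $A$ shrinks to $P$ almost surely. The first statement of (2) now follows from (13). The second follows from (12), by conditioning on the first batch and using bounded convergence. $\square$

### G.2 Proof of Part (ii)

In round $\ell=1,2,\dots$, compute an $(\varepsilon^{1/4}/\ell,\ \alpha2^{-\ell})$ confidence ball $A_\ell$. By Lemma 1, this takes at most $C\ell^3/\varepsilon$ observations, where $C$ depends only on $L$ and $\delta$. Then proceed as follows.

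- If $m_\varepsilon(A_\ell)\le\varepsilon^{-3}$, draw a final batch of size $m_\varepsilon(A_\ell)$ and report $T$.
- Otherwise, if $A_\ell$ is settled, report a number acceptable for all its members.
- Otherwise go to the next round.

Some ball misses $P$ with probability at most $\alpha$. A final batch that follows a ball containing $P$ fails with conditional probability at most $\delta-\alpha$. For fixed $P$ and $\varepsilon$ and large $\ell$, a ball containing $P$ is settled, so round $\ell+1$ is reached with probability at most $\alpha2^{-\ell}$. The scheme is therefore guaranteed, and $\mathbb E_P[\mathbf n]<\infty$.

For regular $P$, statement (2) follows as in part (i). Any $A_\ell$ containing $P$ lies in $\mathcal B(P,2\varepsilon^{1/4})$. By (13), for small $\varepsilon$ it therefore satisfies $m_\varepsilon(A_\ell)\le(1+o(1))\mathcal N\le\varepsilon^{-3}$, uniformly in $\ell$. The bound $\alpha2^{-\ell}$ on reaching round $\ell+1$ then holds for all $\ell\ge1$, and
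$$\mathbb E_P[\mathbf n]\le\frac C\varepsilon+\sum_{\ell\ge1}\alpha2^{-\ell}\,\frac{C(\ell+1)^3}{\varepsilon}+(1+o(1))\mathcal N+\alpha\varepsilon^{-3}=(1+o(1))\mathcal N .$$
Fatou's lemma and (2) give the matching lower bound. $\square$
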